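# CONTROLLABILITY AND IDENTIFIABILITY OF MODAL APPROXIMATIONS TO WAVE EQUATIONS ON CLOSED MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wave equation with smooth coefficients on a closed manifold is projected onto the eigenfunctions, of frequency at most $N$, of a different smooth elliptic operator. If an open set satisfies the geometric control condition for both operators, the resulting ordinary differential equations are exactly controllable from that set at a cost $O(N^{1/2+\varepsilon})$. This holds in the geometric control time of the wave equation, without filtering or regularization. The exponent $1/2$ cannot be lowered when the ratio of the two wave speeds is maximal only outside the closure of the set. These results give nearly sharp convergence rates for discrete controls of minimal norm. They also show that a potential in a compact set of smooth functions, identifiable both globally and to first order from one wave with positive initial displacement, remains identifiable within the modal subspace for large $N$.

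## 1. Introduction

A modal approximation replaces a partial differential equation by its projection onto finitely many eigenfunctions. The natural modes, those of the equation itself, are seldom available, and in identification problems they change with the unknown parameter. Banks and Kunisch [2, Examples 4.1 and 4.4] therefore used the modes of a fixed nominal operator. They proved convergence for identification over compact parameter sets and for a control problem without terminal constraint. They also warned that the approximating identification problems can behave badly when the original one is well posed. This leaves a basic question: do the approximating equations inherit the controllability and identifiability of the model?

For other discretizations of wave equations the answer is largely discouraging; see [1] and the survey [26]. The cost of exact control is exponential in the number of grid points for finite differences [21], and at least nearly exponential for the discontinuous Galerkin schemes of [19]. Legendre schemes also fail to be uniformly observable [11]. The remedies change the problem or the scheme, through filtering [8], [22], special one-dimensional meshes [9], modified formulations [11], or stabilization [5]. Natural modes cause no such difficulty, since the discrete solutions are exact solutions [18]. Uniform stability with non-natural modes is studied for a particular operator in [20]. We know of no earlier polynomial bound on the cost for general non-natural modes.

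We treat smooth coefficients on closed manifolds of any dimension, with interior observation and continuous time. The scheme is formulated in § 2. In § 3 we assume the geometric control condition for the true and the nominal operator, and prove that the observability constant is $O(N^{1/2+\varepsilon})$. The two operators need not be close, and the $\varepsilon$ is unnecessary for Fourier series and spherical harmonics. In § 4 we prove a lower bound $cN^{1/2}$ when the ratio of the speeds is maximal only away from the observed set.

The applications use the same geometric hypotheses. In § 5 the exact discrete controls are shown to converge, with nearly sharp rates, for data having more than half a derivative beyond finite energy. In § 6 we give conditions under which identifiability of a smooth potential passes to the approximating equations, with as many unknown parameters as modes.

The main idea is as follows. The discrete solution has nominal frequencies at most $N$, while its residual has frequencies above $N$. Their pairing, transported by the *nominal* wave group, is therefore holomorphic in a half-plane. Its smallness on the observed set spreads along nominal geodesics by analytic continuation. The residual then drops out of the energy balance, and energy propagates along the *true* geodesics. One-sided spectra are used in a related way in the proof that self-adjoint Toeplitz operators with nonconstant symbols have no eigenvalues [13]. The last step is the usual defect measure argument [12], [17].

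Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to complex $L^2$, with the product linear in its first entry. We write $\Psi^m$ for the Fréchet space of classical pseudodifferential operators of order $m$, whose calculus is used freely [14], [25]. Constants, including those implied by $\lesssim$, are independent of $N$.

## 2. The observation problem and its approximation

Let $M$ be a closed connected manifold of dimension $d\ge1$ with a smooth positive density. Consider the self-adjoint operators

$$A=-\operatorname{div}(a\nabla)+b,\qquad A_0=-\operatorname{div}(a_0\nabla)+b_0 .$$

The coefficients are smooth and real, and the tensors $a,a_0$ are symmetric and positive definite. The model is

$$u_{tt}+Au=0, \tag{2.1}$$

and the nominal operator $A_0$ supplies the modes. After adding a constant we may assume $A_0\ge1$. Put

$$B=A_0^{1/2}\in\Psi^1,\qquad \|w\|_s=\|B^sw\|,\qquad X_s=H^{s+1}\times H^s .$$

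The Hamiltonian flows of $\alpha=(a\xi\cdot\xi)^{1/2}$ and $\beta=(a_0\xi\cdot\xi)^{1/2}$ define the true and the nominal unit speed geodesics.

Let $P=P^N$ be the spectral projection of $B$ for $[0,N]$. Write $P^\perp=I-P$, $V^N=\operatorname{ran}P$ and $A^N=PA|_{V^N}$. For $N=1,2,\dots$ the approximating equation is

$$u_{tt}+A^Nu=0,\qquad u(t)\in V^N. \tag{2.2}$$

Fix $c_0$ with $A+c_0\ge1$. On $V^N$ the norms $\|(A^N+c_0)^{1/2}w\|$ and $\|w\|_1$ are uniformly equivalent. By duality, so are $\|(A^N+c_0)^{-1/2}w\|$ and $\|w\|_{-1}$. Thus solutions of (2.2) with a right side $Pg$ satisfy, for $s=0,-1$ and $t_0\in[0,T]$,

$$\sup_{[0,T]}\|(u,u_t)\|_{X_s}\lesssim\|(u,u_t)(t_0)\|_{X_s}+\|g\|_{L^1(0,T;H^s)} . \tag{2.3}$$

Let $\omega\subset M$ be open and nonempty, let $\Sigma=(0,T)\times\omega$, and write $\|\cdot\|_\Sigma$ for the norm of $L^2(\Sigma)$. The *observability constant* $K_N$ is the least constant such that

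$$\|(u,u_t)(0)\|_{X_{-1}}\le K_N\|u\|_\Sigma \tag{2.4}$$

for all solutions of (2.2). It is finite, because a nonzero finite sum of eigenfunctions of $A_0$ cannot vanish on $\omega$.

The following hypotheses will be invoked as needed.

**(H1)** Every true geodesic $x(t)$, $0<t<T$, meets $\omega$.

**(H2)** Every complete nominal geodesic meets $\omega$.

**(H3)** Each derivative of the nominal geodesic flow on $S^*M$ grows at most polynomially in time.

Hypothesis (H1) is the geometric control condition. We use the theorem of [24], [3] that, under (H1), inequality (2.4) holds with a finite constant for all solutions of (2.1) with data in $X_{-1}$. Hypothesis (H2) places no restriction on $T$. Hypothesis (H3) serves only to remove an $\varepsilon$.

We also recall Egorov's theorem [25]. For $G\in\Psi^m$, the operator

$$G_s=e^{-isB}Ge^{isB}$$

depends smoothly on $s$ in $\Psi^m$. Its principal symbol $g_s$ and its microsupport are those of $G$ transported by the suitably oriented nominal flow $\Phi^s$. Under (H3) there is, for each $G$, an exponent $\nu$ such that

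$$\|[G_s,A]\|_{L^2\to H^{-m-1}}\lesssim(1+|s|)^\nu . \tag{2.5}$$

Indeed, $i[B,\operatorname{Op}g_s]+\operatorname{Op}\partial_sg_s$ belongs to $\Psi^{m-1}$ with polynomially growing seminorms, and $e^{isB}$ is unitary on each $H^\sigma$. By Duhamel's formula, $G_s-\operatorname{Op}g_s$ has polynomially growing norm from $H^\sigma$ to $H^{\sigma-m+1}$ for every $\sigma$. Applying the calculus to $[\operatorname{Op}g_s,A]$ now gives (2.5).

## 3. An observability theorem for modal systems

**THEOREM 3.1.** *Assume* (H1) *and* (H2). *Then for every $\varepsilon>0$,*

$$K_N\le C_\varepsilon N^{1/2+\varepsilon}.$$

*If* (H3) *also holds, then $K_N\le CN^{1/2}$.*

The proof needs two lemmas and an estimate of the residual.

**LEMMA 3.1.** *Let $\chi\in C^\infty(M)$ and $s,k\ge0$. For $w\in V^N$ and $r\perp V^N$,*

$$\|\chi w\|_s\lesssim N^s\|\chi w\|+N^{-k}\|w\|,\qquad \|\chi r\|_{-s}\lesssim N^{-s}\|\chi r\|+N^{-k}\|r\| .$$

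*Proof.* For $G\in\Psi^m$, $m\ge0$, put $Y(G)=(I-P^{2N})GP^N$. The identity

$$Y(G)=B^{-1}\{Y(G)B+Y([B,G])\}$$

gives $\|Y(G)\|\le N^{-1}\|Y([B,G])\|$. Iterated commutators with $B$ remain in $\Psi^m$, so $\|Y(G)\|=O(N^{-k})$ for every $k$. Taking $G=B^s\chi$ proves the first inequality. Taking $G=\bar\chi$, replacing $N$ by $N/2$ and passing to adjoints proves the second. ∎

**LEMMA 3.2.** *Let $\Gamma$ be the upper semicircle with real endpoints $s_-<0<s_+$. Let $F_n$ be holomorphic in the upper half-plane and continuous on its closure. Suppose that $\operatorname{Im}F_n$ is bounded in $C^1$ on every compact real interval, uniformly in $n$. With $m_n=\max_\Gamma|F_n|$, we have $|F_n(0)|\le C(1+m_n)$. If $m_n\to0$, then $F_n(0)\to0$.*

*Proof.* Take a real $\rho\in C_c^\infty(\mathbb R)$ equal to $1$ near $[s_-,s_+]$, and set

$$S_n(\zeta)=\frac1\pi\int\frac{\rho(s)\operatorname{Im}F_n(s)}{s-\zeta}\,ds .$$

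By the Plemelj–Privalov theorem, the $S_n$ are uniformly bounded and uniformly Hölder continuous on the closed half-plane. The difference $F_n-S_n$ is real on $[s_-,s_+]$. It extends by reflection to the disc with that diameter, where it is bounded by $C+m_n$. This proves the first claim.

If $m_n\to0$, it follows that the $F_n$ are uniformly bounded on the half-disc and equicontinuous at $0$. The two-constants theorem gives $F_n(iy)\to0$ for each small $y>0$. Hence $F_n(0)\to0$. ∎

Now consider a sequence of solutions $u=u_n$ of (2.2), with $N=N_n\to\infty$, such that

$$\|(u,u_t)(0)\|_{X_{-1}}=1,\qquad \|u\|_\Sigma\le\delta N^{-1/2},\qquad N^{-1}\le\delta=\delta_n\to0 . \tag{3.1}$$

The index $n$ will be suppressed. The *residual* is

$$r=u_{tt}+Au=P^\perp Au .$$

By (2.3), uniformly on $[0,T]$ and for every real $s$,

$$\|u\|+\|u_t\|_{-1}+\|u_{tt}\|_{-2}\lesssim1,\qquad \|r\|_s\lesssim N^{s+2}. \tag{3.2}$$

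Fix a real $\theta\in C_c^\infty(0,T)$, put $w_1=u$ and $w_2=iu_t$, and define

$$R_j(G)=\int\theta\,\langle r,Gw_j\rangle\,dt,\qquad G\in\Psi^{-j},\quad j=1,2 .$$

These are the error terms in the transport of energy. From (3.2) alone they are only $O(N)$.

**PROPOSITION 3.1.** *Assume* (H2) *and* (3.1). *Suppose either that $\delta\le N^{-\varepsilon}$ for a fixed $\varepsilon>0$, or that* (H3) *holds. Then $R_j(G)\to0$ for $j=1,2$ and every $G\in\Psi^{-j}$.*

*Proof. Step 1: the residual is small in $\Sigma$.* For any $\vartheta\in C_c^\infty(0,T)$,

$$(\partial_t^2+A^N)(\vartheta u)=2(\vartheta'u)_t-\vartheta''u . \tag{3.3}$$

Take Fourier transforms in time. Since $\|A^N\|\lesssim N^2$, there is $C_1$ such that

$$\|\widehat{\vartheta u}(\tau)\|\lesssim|\tau|^{-1}\big(\|\widehat{\vartheta'u}(\tau)\|+\|\widehat{\vartheta''u}(\tau)\|\big),\qquad|\tau|\ge C_1N .$$

By iteration the left side is $O(|\tau|^{-k})$ for every $k$ in this range. For $\chi\in C_c^\infty(\omega)$, Plancherel's theorem and (3.1) therefore give

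$$\|\partial_t^l(\vartheta\chi u)\|_{L^2L^2}\lesssim\delta N^{l-1/2},\qquad l=0,1,2 .$$

Lemma 3.1, with a slightly larger spatial cutoff, gives $\|\vartheta\chi Au\|_{L^2L^2}\lesssim\delta N^{3/2}$. Take $\vartheta=1$ near $I_\theta=\operatorname{supp}\theta$. Then $\chi r$ is $O(\delta N^{3/2})$ in $L^2(I_\theta;L^2)$, and the second part of Lemma 3.1 yields

$$\|\chi r\|_{L^2(I_\theta;H^{-j})}\lesssim\delta N^{3/2-j},\qquad \|\chi w_j\|_{L^2(I_\theta;L^2)}\lesssim\delta N^{j-3/2}. \tag{3.4}$$

*Step 2: localization.* By (H2) and compactness, all sufficiently long nominal geodesic segments meet $\omega$. Every nominal geodesic thus meets $\omega$ at both positive and negative times. We can therefore cover $S^*M$ by finitely many open sets $U$ with the following property. There are compact nondegenerate intervals $J_-\subset(-\infty,0)$ and $J_+\subset(0,\infty)$ such that $\Phi^s(\overline U)$ lies over $\omega$ for all $s\in J=J_-\cup J_+$.

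Call $G$ *localized* if it is symmetric and microsupported in one of these sets. By a microlocal partition of unity, every $G\in\Psi^{-j}$ is a finite linear combination of localized operators, plus a smoothing operator. By (3.2), smoothing operators contribute $O(N^{-k})$ to $R_j$ for every $k$.

For each $U$, let $\Gamma$ be the upper semicircle joining the midpoints of $J_-$ and $J_+$. Seen from any point of $\Gamma$, the harmonic measure of $J$ in the half-plane is at least some $\kappa\in(0,1)$. One $\kappa$ serves for the whole finite cover.

*Step 3: a holomorphic function.* For localized $G$, define

$$F(\zeta)=\int\theta\,\big\langle e^{i\zeta(B-N)}r,\;Ge^{i\bar\zeta(B-N)}w_j\big\rangle\,dt,\qquad\operatorname{Im}\zeta\ge0 .$$

Since $r\perp V^N$ and $w_j\in V^N$, both exponentials act as contractions in every Sobolev norm. Thus $F$ is holomorphic, is continuous up to the real axis, and satisfies

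$$|F(\zeta)|\lesssim N,\qquad F(s)=R_j(G_s)\quad(s\in\mathbb R). \tag{3.5}$$

For a suitable real $\chi\in C_c^\infty(\omega)$, the operator $G_s-\chi G_s\chi$ is smoothing, uniformly for $s\in J$. Hence (3.4) gives

$$|F(s)|\lesssim\delta^2,\qquad s\in J. \tag{3.6}$$

Next, every symmetric $G$ satisfies the identities

$$\operatorname{Im}\langle r,Gu\rangle=\frac d{dt}\operatorname{Im}\langle u_t,Gu\rangle+\frac1{2i}\langle[G,A]u,u\rangle,$$

$$-2\operatorname{Im}\langle r,G(iu_t)\rangle=\frac d{dt}\big\{\langle u_t,Gu_t\rangle+\operatorname{Re}\langle GAu,u\rangle\big\}+\operatorname{Re}\langle[G,A]u,u_t\rangle .$$

Use the first when $j=1$ and the second when $j=2$. Apply it to $G_s$ and to $\partial_sG_s=(i[G,B])_s$, which are symmetric and of order $-j$. After integration against $\theta$, (3.2) shows that

$$\operatorname{Im}F\ \text{ is bounded in }C^1\text{ on compact real intervals, uniformly in }n. \tag{3.7}$$

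By Lemma 3.2, it remains to prove that $\max_\Gamma|F|\to0$.

*Step 4: the case $\delta\le N^{-\varepsilon}$.* Keep $j$ and $\theta$ fixed. Call $\sigma\ge0$ *admissible* if $R_j(G)=O(N^\sigma)$ for every $G\in\Psi^{-j}$. The value $1$ is admissible. By the uniform boundedness principle, an admissible bound is uniform on bounded subsets of $\Psi^{-j}$.

Let $\sigma$ be admissible and $G$ localized. For any fixed large $L$, we have

- $|F|\lesssim N^{-2\varepsilon}$ on $J$;
- $|F|\lesssim N^\sigma$ on $[-L,L]$;
- $|F|\lesssim N$ on the rest of the real axis.

The last set has harmonic measure $O(1/L)$ from $\Gamma$. Choose $L$ so that this is at most $\varepsilon\kappa$. Since $F$ is bounded, $\log|F|$ is majorized by the Poisson integral of its boundary values. Therefore

$$\max_\Gamma|F|\lesssim N^{\sigma'},\qquad\sigma'=(1-\kappa)\sigma-\varepsilon\kappa . \tag{3.8}$$

By (3.7), Lemma 3.2 and the decomposition of Step 2, $\max(\sigma',0)$ is admissible. After finitely many repetitions, $0$ is admissible. Then (3.8) gives $\max_\Gamma|F|\lesssim N^{-\varepsilon\kappa}\to0$.

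*Step 5: the case* (H3). Put $f=\operatorname{Im}F|_{\mathbb R}$. By (2.5), the identities of Step 3 give $|f|+|f'|\lesssim(1+s^2)^{\nu-1}$ for some integer $\nu$. Hence

$$S(\zeta)=\frac{(1+\zeta^2)^\nu}\pi\int\frac{f(s)\,ds}{(1+s^2)^\nu(s-\zeta)}$$

is $O((1+|\zeta|)^{2\nu})$ on the closed half-plane, uniformly in $n$.

The function $F-S$ is real on the real axis. By reflection and Liouville's theorem it is a polynomial of degree at most $2\nu$. It is uniformly bounded on $J$ by (3.6), so its coefficients are uniformly bounded. Thus $F(\zeta)/(\zeta+i)^{2\nu}$ is uniformly bounded on the half-plane and is $O(\delta^2)$ on $J$. The two-constants theorem gives $\max_\Gamma|F|\lesssim\delta^{2\kappa}\to0$. ∎

*Proof of Theorem 3.1.* We may take $\varepsilon<1$. If either assertion fails, there is a sequence satisfying the hypotheses of Proposition 3.1. Here $N\to\infty$ because each $K_N$ is finite.

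By (3.2) and the Ascoli theorem, a subsequence of $(u,u_t)$ converges in $C([0,T];X_{-2})$. Since $\|r\|_{-3}\to0$, the limit solves (2.1). It has data in $X_{-1}$ and vanishes on $\Sigma$, so by (H1) it is zero.

Put $\Lambda=(A+c_0)^{1/2}$ and $u^\pm=u\mp i\Lambda^{-1}u_t$. These functions are bounded in $L^2$ and tend to zero in $H^{-1}$, uniformly in time. They satisfy

$$\partial_tu^\pm=\pm i\Lambda u^\pm\mp i\Lambda^{-1}(r+c_0u).$$

Along a subsequence they have defect measures [12]. These are nonnegative measures $\mu^\pm$ on $(0,T)\times S^*M$ such that

$$\int\theta\langle Gu^\pm,u^\pm\rangle\,dt\to\int\theta g\,d\mu^\pm$$

for all $\theta\in C_c^\infty(0,T)$ and all $G\in\Psi^0$ with principal symbol $g$.

For symmetric $G$,

$$\frac d{dt}\langle Gu^\pm,u^\pm\rangle=\mp\langle i[\Lambda,G]u^\pm,u^\pm\rangle+2\operatorname{Re}\langle\mp i\Lambda^{-1}(r+c_0u),Gu^\pm\rangle .$$

Integrate against $\theta$. The term containing $c_0u$ tends to zero. The term containing $r$ is bounded by

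$$2|R_1(\Lambda^{-1}G)|+2|R_2(\Lambda^{-1}G\Lambda^{-1})|,$$

which tends to zero by Proposition 3.1. Hence $\int(\theta'g\mp\theta\{\alpha,g\})\,d\mu^\pm=0$. In other words, $\mu^\pm$ is transported along true geodesics.

The measures vanish over $\Sigma$. To see this, take a real $\chi\in C_c^\infty(\omega)$. We know that $\chi u\to0$ in $L^2L^2$. The operator $E=\Lambda^{-1}\chi^2\Lambda^{-1}$ satisfies $\|Eu\|_2\lesssim\|\chi u\|+\|u\|_{-1}$. By (3.2),

$$\int\theta\|\chi\Lambda^{-1}u_t\|^2dt=-\int\langle\theta'u_t+\theta u_{tt},Eu\rangle\,dt\to0 .$$

Hypothesis (H1) now forces $\mu^\pm=0$. Taking $G=I$ gives $\int\theta\|(u,u_t)\|^2_{X_{-1}}dt\to0$ for $\theta\ge0$. This contradicts (2.3) and the normalization in (3.1). ∎

## 4. Examples and sharpness of the exponent

*Example 4.1. Fourier modes and spherical harmonics.* The geodesic flow of a flat torus has derivatives of linear growth, and that of a round sphere is periodic. For these bases (H3) holds. Thus (H1) and (H2) give $K_N\lesssim N^{1/2}$, whatever the true coefficients.

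By odd reflection, this upper bound also applies to the Dirichlet problem on an interval or a box, with the sine basis ordered by frequency. One needs the reflected coefficients to be smooth, and (H1), (H2) to hold for the reflected problem. Smoothness holds, for instance, if the coefficients are scalar and constant near the boundary.

For the lower bound we return to general $M$ and $A_0$. Define the speed ratio

$$\gamma(x)=\max_{\xi\ne0}\frac{\alpha(x,\xi)}{\beta(x,\xi)} .$$

**THEOREM 4.1.** *Suppose that*

$$\max_{\overline\omega}\gamma<\max_M\gamma . \tag{4.1}$$

*Then for every $T$ there is $c>0$ such that $K_N\ge cN^{1/2}$ for all large $N$.*

*Proof.* We use two forms of Weyl's law [14, § 29.1]. First, $B$ has $O(N^{d-1})$ eigenvalues in each unit subinterval of $[0,N]$. Second, for $G\in\Psi^m$, $m\ge0$, with principal symbol $g$,

$$\operatorname{Tr}(PGP)=(2\pi)^{-d}\int_{\beta\le N}g\,dx\,d\xi+o(N^{d+m}).$$

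If $Be=\lambda e$, $\|e\|=1$ and $\lambda\le N$, then $(B-\lambda)Ge=[B,G]e$. Hence $\|P^\perp Ge\|\lesssim N^m(1+N-\lambda)^{-1}$. Summing squares gives the Hilbert–Schmidt bound

$$\|P^\perp GP\|_{HS}\lesssim N^{m+(d-1)/2}. \tag{4.2}$$

Choose smooth $\chi,\chi_1$ with values in $[0,1]$, such that $\chi=1$ on $\omega$ and $\chi_1=1$ near $\operatorname{supp}\chi$. By (4.1) we can do this, and choose numbers $\gamma_1<\gamma_2<\max\gamma$, so that $\gamma\le\gamma_1$ on $\operatorname{supp}\chi_1$. Let $\Pi$ be the spectral projection of $A^N$ for eigenvalues above $\gamma_2^2N^2$, extended by zero on $(V^N)^\perp$.

We first count these eigenvalues by the moment argument used for Szegő limit theorems [16]. We have

$$PA^kP-(PAP)^k=\sum_{l=1}^{k-1}PA^l\,P^\perp AP\,(PAP)^{k-1-l}.$$

By (4.2) its trace is $O(N^{2k+d-1/2})$. Consider the eigenvalue counting measures of $N^{-2}A^N$, divided by $N^d$. They have uniformly bounded supports, and their moments converge to $(2\pi)^{-d}\int_{\beta\le1}\alpha^{2k}$. Since $\{\beta\le1,\ \alpha>\gamma_2\}$ has positive volume,

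$$\operatorname{rank}\Pi\ge cN^d\quad\text{for large }N. \tag{4.3}$$

Next put $\tilde A=\chi_1A\chi_1$. Then $\chi\tilde A=\chi A$, and $P\tilde AP\le\gamma_1^2N^2+CN$. The operator $Y=\Pi\chi P$ satisfies

$$A^NY-YP\tilde AP=\Pi[A,\chi]P-\Pi AP^\perp\chi P+\Pi\chi P^\perp\tilde AP .$$

By (4.2), the right side has Hilbert–Schmidt norm $O(N^{2+(d-1)/2})$. In eigenbases of $A^N$ and $P\tilde AP$, the left side multiplies each entry of $Y$ by a number at least $cN^2$. Hence $\|Y\|_{HS}^2\lesssim N^{d-1}$. By (4.2) the same bound holds for $\Pi\chi P^\perp$. Thus $\|\chi\Pi\|_{HS}^2\lesssim N^{d-1}$.

In view of (4.3), some normalized eigenvector $e$ of $A^N$, with eigenvalue $\lambda^2>0$, satisfies $\|\chi e\|^2\lesssim1/N$. Insert $u=e\cos\lambda t$ in (2.4). ∎

Condition (4.1) is met by arbitrarily small perturbations of the natural case. It suffices to take $a=(1+h)a_0$, with $h\ge0$ nonzero and supported outside $\overline\omega$. The next result shows that on the circle, for positive definite $A$ and large times, (4.1) is close to necessary.

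**THEOREM 4.2.** *Let $M=\mathbb R/2\pi\mathbb Z$ with Lebesgue measure, let $A_0=1-\partial_x^2$, and let $A$ be positive definite. If $\omega$ contains every point where $a$ attains its global maximum, then $\sup_NK_N<\infty$ for all sufficiently large $T$.*

*Proof.* Here $V^N$ consists of the frequencies $|k|<N$. We claim that

$$\|u\|\lesssim(1+\lambda)^{-1}\|(A^N-\lambda^2)u\|+\|u\|_{L^2(\omega)},\qquad u\in V^N,\ \lambda\ge0 . \tag{4.4}$$

Otherwise there is a sequence with $\|u\|=1$, $\|u\|_{L^2(\omega)}\to0$ and $f=(A^N-\lambda^2)u=o(1+\lambda)$.

If $\lambda$ stays bounded, then $u$ is bounded in $H^1$ and has a nonzero limit vanishing on $\omega$. The limit is a trigonometric polynomial or an eigenfunction of $A$, which is impossible. So we may assume $\lambda\to\infty$. Then $\int a|u'|^2=\lambda^2(1+o(1))$, and $\lambda\lesssim N$.

Choose $0<a_1<a_2<\max a$ with $\{a\ge a_1\}\subset\omega$. By Lemma 3.1, $u'=o(N)$ in $L^2(\{a\ge a_1\})$. Hence $\int a|u'|^2\le(a_1+o(1))N^2$, and eventually $\lambda^2<a_2N^2$.

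Let $\mu$ be a semiclassical measure of the sequence at scale $1/\lambda$. Since $\|u'\|\lesssim\lambda$, it has mass one and may be tested against symbols of order one. It has no mass over $\omega$. For small $\xi_0$ we have $2\xi_0\lambda<N$, and $(A-\lambda^2)u$ agrees with $f$ at frequencies below $N$. Ellipticity therefore shows, after decreasing $\xi_0$, that $\mu$ has no mass in $|\xi|\le\xi_0$. Replacing $u$ by $\bar u$ if necessary, assume $\mu(\xi>0)>0$.

Write $D=-i\partial_x$. Take a nonzero real $\rho\in C_c^\infty(\{a>a_2\})$, and a real periodic $m$ with $m'=-|D|\rho^2$. Then $\rho^2+im$ has no positive frequencies. Also $m'>0$ off $\operatorname{supp}\rho$, because the kernel of $|D|$ is negative off the diagonal.

Let $Z=\psi(D/\lambda)$, where $\psi$ is smooth and real, vanishes for $\xi\le\xi_0/2$ and equals $1$ for $\xi\ge\xi_0$. Then $Z(\rho^2+im)Zu\in V^N$. Testing the equation with this function gives

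$$\operatorname{Im}\langle Au,ZmZu\rangle+\operatorname{Re}\langle(A-\lambda^2)u,Z\rho^2Zu\rangle=o(\lambda). \tag{4.5}$$

The first term equals $\frac12\langle i[A,ZmZ]u,u\rangle$. Divided by $\lambda$, it converges to $\int_{\xi>0}a\xi m'\,d\mu>0$.

For the second term, let $W$ be a smooth real multiplier in $D/N$ that vanishes below frequency $(1-2\varepsilon)N$ and equals $1$ above $(1-\varepsilon)N$. The function $(A-\lambda^2)u-f$ has only frequencies $|k|\ge N$, and $\rho$ is smooth. So replacing both factors $Z$ by $W$ changes the term by $o(\lambda)$. With $v=\rho Wu$, it becomes

$$\langle(A-\lambda^2)v,v\rangle+\operatorname{Re}\langle[\rho W,A]u,v\rangle .$$

Up to a rapidly decreasing error, $v$ has frequencies at least $(1-3\varepsilon)N$. Moreover $\min_{\operatorname{supp}\rho}a>a_2$ and $\|[\rho W,A]u\|\lesssim N$. For small $\varepsilon$ the expression is therefore at least $cN^2\|v\|^2-CN\|v\|-C$, which is bounded below. This contradicts (4.5) and proves (4.4).

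We pass to the time domain as in [6]. Apply (4.4) to the Fourier transform of (3.3), with $\vartheta(t)=\vartheta_0(t/T)$ for a fixed real nonzero $\vartheta_0\in C_c^\infty(0,1)$. The energy $\mathcal E=\|u\|^2+\|(A^N)^{-1/2}u_t\|^2$ is conserved and uniformly equivalent to the squared $X_{-1}$ norm. For $T\ge1$ we obtain, with $C$ independent of $T$,

$$\int\vartheta^2\|u\|^2dt\le C\big(\mathcal E/T+\|u\|_\Sigma^2\big).$$

Since $\frac d{dt}\operatorname{Re}\langle(A^N)^{-1}u_t,u\rangle=\mathcal E-2\|u\|^2$, the left side is at least $(cT-C)\mathcal E$. Taking $T$ large completes the proof. ∎

## 5. An exact control problem

Assume (H1) and (H2). By compactness they remain true for a smaller cylinder with closure in $\Sigma$. Choose $\eta(t,x)=\eta_1(t)\eta_2(x)\in C_c^\infty(\Sigma)$, with values in $[0,1]$ and equal to $1$ on that cylinder. For $z=(z_0,z_1)\in X_0$, consider

$$v_{tt}+Av=\eta f,\qquad(v,v_t)(0)=z, \tag{5.1}$$

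$$v^N_{tt}+A^Nv^N=P(\eta f),\qquad(v^N,v^N_t)(0)=Pz . \tag{5.2}$$

Let $\mathcal Cz$ and $\mathcal C^Nz$ be the controls of least $L^2(\Sigma)$ norm that bring (5.1) and (5.2), respectively, exactly to rest at time $T$.

Integration by parts shows that $f$ brings (5.2) to rest if and only if

$$\int_0^T\langle f,\eta u\rangle\,dt=\langle z_0,u_t(0)\rangle-\langle z_1,u(0)\rangle \tag{5.3}$$

for every solution $u$ of (2.2). The least control is the unique such $f$ that is $\eta$ times a solution of (2.2). Theorem 3.1, applied on the smaller cylinder, thus gives

$$K_N\le\|\mathcal C^N\|_{X_0\to L^2(\Sigma)}\lesssim N^{1/2+\varepsilon}. \tag{5.4}$$

In the same way, $\mathcal C$ is bounded on $X_0$. We also use the regularity theorem of [7], [10]: if $k\ge0$ is an integer and $z\in X_k$, then $\mathcal Cz=\eta u$, where $u$ solves (2.1) and its data are bounded in $X_{k-1}$ by $C\|z\|_{X_k}$.

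**THEOREM 5.1.** *Assume* (H1) *and* (H2). *For every $s\ge0$ and $\varepsilon>0$,*

$$\|\mathcal C^Nz-\mathcal Cz\|_\Sigma\le C_{s,\varepsilon}N^{1/2-s+\varepsilon}\|z\|_{X_s}.$$

*If* (4.1) *also holds, then $\|\mathcal C^N-\mathcal C\|_{X_s\to L^2(\Sigma)}\ge cN^{1/2-s}$ for large $N$. In that case, for $0\le s<1/2$, the sequence $\mathcal C^Nz$ is unbounded for all $z$ in a residual subset of $X_s$.*

*Proof.* When (5.1) and (5.2) have the same control, $e=v^N-Pv$ satisfies $e_{tt}+A^Ne=PAP^\perp v$ with zero data. By (2.3),

$$\sup_t\|(e,e_t)\|_{X_0}\lesssim N^{1-k}\sup_t\|v\|_{k+1},\qquad k\ge1 . \tag{5.5}$$

Let $k\ge3$ and $\|z\|_{X_k}=1$, and write $\mathcal Cz=\eta u$. Then $u$ is bounded in $C([0,T];H^k)$, and the controlled solution is bounded in $C([0,T];H^{k+1})$. Let $u^N$ solve (2.2) with the projected data of $u$, and put $f^N=\eta u^N$.

By (5.5), $\|f^N-\mathcal Cz\|_\Sigma\lesssim N^{2-k}$. By (5.5) and (2.3), $f^N$ takes $Pz$ to a final state of norm $O(N^{2-k})$. Solving backwards, we see that $f^N$ brings exactly to rest some $z^N\in V^N\times V^N$ with $\|z^N-Pz\|_{X_0}\lesssim N^{2-k}$. Because of its form, $f^N=\mathcal C^Nz^N$. Now (5.4) gives

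$$\|\mathcal C^Nz-\mathcal Cz\|_\Sigma\lesssim N^{1/2+\varepsilon+2-k}.$$

Interpolation with the bound on $X_0$ gives the exponent $1/2+\varepsilon-s+2s/k$ on $X_s$, $s\le k$. Taking $k$ large proves the first assertion.

Under (4.1), Theorem 4.1 and (5.4) give $z\in V^N\times V^N$ with $\|z\|_{X_0}=1$ and $\|\mathcal C^Nz\|_\Sigma\ge cN^{1/2}$. For this $z$ we have $\|z\|_{X_s}\le N^s$ and $\|\mathcal Cz\|_\Sigma\le C$, which gives the lower bound. The last assertion follows from the Banach–Steinhaus theorem. ∎

For smooth data, the discrete controls thus converge faster than every power of $N$. Also, $\mathcal C^N$ is uniformly bounded on $X_\sigma$ for $\sigma>1/2$. Inserting $f=\mathcal C^Nz$ in (5.3) gives a uniform observability inequality.

**COROLLARY 5.1.** *Assume* (H1) *and* (H2), *and let $\sigma>1/2$. For all $N$ and all solutions of* (2.2),

$$\|u(0)\|_{-\sigma}+\|u_t(0)\|_{-1-\sigma}\le C_\sigma\|u\|_\Sigma .$$

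## 6. An identification problem

Let $Q$ be a compact subset of $C^\infty(M;\mathbb R)$, and let $\phi,\psi$ be smooth real functions with $\phi>0$. For $q\in Q$, let $v(q)$ solve

$$v_{tt}+(A+q)v=0,\qquad(v,v_t)(0)=(\phi,\psi).$$

The output is the acceleration $y(q)=v_{tt}(q)|_\Sigma$. Its derivative is $y'(q)p=w_{tt}|_\Sigma$, where $w_{tt}+(A+q)w=-p\,v(q)$ with zero data. Let $v^N(q)$ and $y^N(q)$ be the corresponding quantities for the scheme with operator $P(A+q)|_{V^N}$ and data $(P\phi,P\psi)$.

We assume identifiability only for the partial differential equation.

**(H4)** The map $y$ is injective on $Q$, and $y'(q)$ is injective on $L^2(M)$ for each $q\in Q$.

Uniqueness statements of this kind are provided, under convexity assumptions, by the Bukhgeim–Klibanov method [4], [15].

**THEOREM 6.1.** *Assume* (H1), (H2) *and* (H4), *and let $\sigma>1/2$. There are $N_0$ and $C$ such that, for $N\ge N_0$ and $q_1,q_2\in Q\cap V^N$,*

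$$N^{-\sigma}\|q_1-q_2\|\le\|q_1-q_2\|_{-\sigma}\le C\|y^N(q_1)-y^N(q_2)\|_\Sigma .$$

*In particular, $y^N$ is injective on $Q\cap V^N$.*

*Proof.* We combine Corollary 5.1 with a compactness and uniqueness argument in the manner of [23]. The first inequality is immediate, and we may take $\sigma<1$ in the second.

Apply (5.5) to $A+q$ with large $k$. Using $\|e\|_s\le N^s\|e\|$ on $V^N$ and the equation, we find that $v^N(q)$ and its first two time derivatives converge to those of $v(q)$ in $C([0,T];C^1(M))$, uniformly for $q\in Q$.

Put $p=q_1-q_2$ and $w=v^N(q_1)-v^N(q_2)$. Then

$$w_{tt}+P(A+q_1)w=-P\big(p\,v^N(q_2)\big),\qquad w(0)=w_t(0)=0 . \tag{6.1}$$

Differentiating once in time and applying (2.3) gives $\|w_t\|+\|w_{tt}\|_{-1}\lesssim\|p\|_{-1}$.

Let $u$ solve (2.2) with data $(-P(p\,P\phi),0)$. The difference $w_{tt}-u$ solves (2.2) with data $(0,-P(p\,P\psi))$ and right side $-P(p\,v^N_{tt}(q_2)+q_1w_{tt})$. By (2.3) it is $O(\|p\|_{-1})$ in $L^\infty L^2$. Hence

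$$\|u\|_\Sigma\le\|w_{tt}\|_\Sigma+C\|p\|_{-1}. \tag{6.2}$$

Since $p\in V^N$, commuting $B^{-\sigma}$ with $\phi$ gives

$$\operatorname{Re}\langle B^{-\sigma}P(\phi p),B^{-\sigma}p\rangle\ge(\min\phi)\|p\|_{-\sigma}^2-C\|p\|_{-1}\|p\|_{-\sigma}.$$

Also $\|p(\phi-P\phi)\|\le N\|\phi-P\phi\|_{L^\infty}\|p\|_{-1}\lesssim\|p\|_{-1}$. Together with Corollary 5.1 and (6.2), these estimates yield

$$\|p\|_{-\sigma}\lesssim\|w_{tt}\|_\Sigma+\|p\|_{-1}. \tag{6.3}$$

It remains to show that $\|p\|_{-1}\lesssim\|w_{tt}\|_\Sigma$ for large $N$. If this fails, there is a sequence with $N\to\infty$, $p\ne0$ and $\|w_{tt}\|_\Sigma=o(\|p\|_{-1})$. Divide $p$, $w$ and $u$ by $\|p\|_{-1}$. By (6.3) and compactness we may assume that $p\to\bar p$ in $H^{-1}$, with $\|\bar p\|_{-1}=1$, and that $q_i\to\bar q_i$ in $Q$. A weak limit $\bar w$ of $w$ has zero data and satisfies

$$\bar w_{tt}+(A+\bar q_1)\bar w=-\bar p\,v(\bar q_2),\qquad\bar w_{tt}|_\Sigma=0 .$$

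The limit $\bar p$ belongs to $L^2$. Indeed, for smooth $z_1$, (5.3), (6.2) and Theorem 5.1 give

$$|\langle z_1,\phi\bar p\rangle|\le C\limsup\|\mathcal C^N(0,z_1)\|_\Sigma=C\|\mathcal C(0,z_1)\|_\Sigma\le C'\|z_1\| .$$

If $\bar q_1=\bar q_2$, then $y'(\bar q_1)\bar p=0$. Otherwise $\bar w$ is a nonzero multiple of $v(\bar q_1)-v(\bar q_2)$, so that $y(\bar q_1)=y(\bar q_2)$. Both alternatives contradict (H4). ∎

For $Q=\{q\text{ real}:\|e^{\sqrt B}q\|\le1\}$, for example, $Q\cap V^N$ has nonempty interior among the real elements of $V^N$. The theorem then concerns as many independent parameters as there are modes.

## 7. Concluding remarks

Under the two geometric control conditions, a modal scheme with a fixed nominal basis loses at most $1/2+\varepsilon$ derivatives in observability and needs no additional time. Under (4.1), half a derivative is actually lost. The loss is small enough for discrete controls of smooth data to converge faster than any power of $N$, and for identifiability to pass to the approximating equations as in Theorem 6.1.

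Several questions are not settled here. We do not know whether $\varepsilon$ can be removed without (H3), or how far (H2) can be weakened. Boundaries are covered only through the reflection of Example 4.1. Boundary control, numerical quadrature and time discretization are not treated. Finally, Theorem 6.1 shows that distinct parameters have distinct discrete outputs, but it does not exclude local minima of a least squares criterion.
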